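\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\C{\mathbb C}\def\N{\mathbb N}\def\Z{\mathbb Z}
\def\P{\mathbb P}\def\E{\mathbb E}\def\F{\mathcal F}\def\d{\mathrm d}
\def\al{\alpha}\def\be{\beta}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The stationary determinantal point processes with the smallest holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G55. Secondary 60D05, 60F10, 60G70.}
\keywords{determinantal process, Ginibre process, hole probability, nearest neighbor distance, sine process, uncertainty principle}

\begin{abstract}
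We determine how fast the probability of an empty ball of radius $r$ can decay for a stationary determinantal point process on $\R^d$ with a continuous Hermitian kernel. The largest possible order of its negative logarithm is $r^{d+2}$ if $d$ is even and $r^{d+1}$ if $d$ is odd. In the plane, the Ginibre process is the unique extremal process in this class. For any other process of the same intensity, the probability that a large disc is empty, or contains at most a fixed fraction $\eta<1$ of its expected number of points, is larger by a factor of at least $\exp(cr^2\log r)$, with $c>0$ depending on the process and on $\eta$. The analogous statement holds, up to isometries, in every even dimension. On the line, the sine process is the unique process with the fastest decay. As a corollary, these processes have almost surely the smallest maximum nearest neighbor distances in large windows.
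\end{abstract}
\maketitle

\section{Introduction}

Determinantal point processes (DPPs) go back to Macchi's work on fermions \cite{Mac}. They have become standard models for point patterns that are spread more evenly than a Poisson process, and a basic measure of evenness is the size of the empty regions. Otto \cite{Otto} developed a Poisson approximation for functionals of DPPs and applied it to the Ginibre process. He found that the largest nearest neighbor ball in a window of radius $n$ has an area of order $\sqrt{\log n}$, whereas independent points give the order $\log n$. For Ginibre matrices, the size of the largest gap was obtained in \cite{LO} and its Gumbel fluctuations in \cite{Mor}. These results raise the question of how far determinantal repulsion can go. Can another stationary DPP have smaller gaps than the Ginibre process, and what happens in other dimensions?

Let $\xi$ be a stationary DPP on $\R^d$ and let $B_r$ be the ball of radius $r$ around the origin. The largest gaps of $\xi$ are governed by
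$$-\log\P(\xi(B_r)=0),\qquad r\to\infty .$$
This quantity is understood for solvable examples. It has order $r^2$ for the sine process \cite{Wid} and order $r^4$ for the Ginibre process \cite{Shi}. For the free Fermi gas in $\R^d$, the order $r^{d+1}$ was predicted in \cite{TSZ} and derived in the physics paper \cite{GLS}. Ghosh and Nishry \cite{GN} ask whether a natural invariant point process in the plane can have a hole probability that decays qualitatively faster than that of the Ginibre process. The extremal results for DPPs in \cite{BL,BS} concern the pair correlation function of convolution kernels. They give no such information, since the hole probability depends on correlations of all orders and the Ginibre kernel is not a convolution kernel.

We consider all stationary DPPs with a continuous Hermitian kernel. No decay, isotropy or projection property is assumed. Within this class, and at a fixed intensity, we prove the following.

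(i) In even dimensions, the Ginibre process and its analogue on $\C^m$ have the smallest hole probabilities for large balls. The same holds for the lower large deviations of the number of points. Up to isometries, no other process has this property. In particular, the question of Ghosh and Nishry has a negative answer in this class.

(ii) In odd dimensions, the exponent $d+2$ is impossible and the optimal exponent is $d+1$. For $d=1$ the sine process is the unique optimizer. For odd $d\ge3$ there is no optimizer.

(iii) The corresponding statements hold almost surely for the largest nearest neighbor distances in a growing window.

The proof starts from the fact that stationarity of the law forces the kernel to commute with the translations of a constant magnetic field. In odd dimensions such a field has a null direction, and a classical uncertainty principle applies. For a nondegenerate field, the process is a generalized Weyl--Heisenberg ensemble (see \cite{APRT}), and its holes are controlled by a finite-dimensional space of entire functions. Our main observation is that the relevant determinant can only decrease when these functions are replaced by their lowest monomials. Ordering monomials in this way is familiar from Gr\"obner bases and from Zaharjuta's work on the transfinite diameter \cite{Zah}. Uniqueness uses the alternative behind Hudson's theorem \cite{Hud}: a function in the Fock space has a zero or is Gaussian.

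Section \ref{sec:model} contains the precise statements and Section \ref{sec:prelim} the normal form of the kernel and other tools. Theorems \ref{th:even} and \ref{th:odd} are proved in Sections \ref{sec:even} and \ref{sec:odd}, and Corollary \ref{cor} in Section \ref{sec:cor}.

\section{Model and main results}\label{sec:model}

A point process $\xi$ on $\R^d$ is \emph{determinantal with kernel $K$} if its correlation functions are $\det(K(x_i,x_j))_{i,j=1}^n$, $n\in\N$. Throughout, we make the following assumption.
\begin{enumerate}
\item[(A)] The kernel $K$ is continuous and Hermitian, its integral operator on $L^2(\R^d)$ satisfies $0\le K\le1$, and the law of $\xi$ is translation invariant with intensity $\rho>0$.
\end{enumerate}
The kernel itself need not be translation invariant. We write $|B|$ for the volume of a set $B$. Positive constants $c,C$ may change from line to line and may depend on the process and on other fixed parameters, but not on $r$ or $n$.

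For $d=2m$ we identify $\R^d$ with $\C^m$ and put $\langle z,w\rangle=\sum_jz_j\overline{w_j}$. The \emph{Heisenberg process} $\gamma$ (see \cite{MKS}) is the DPP with kernel
$$\pi^{-m}e^{\langle z,w\rangle-|z|^2/2-|w|^2/2}.$$
It has intensity $\pi^{-m}$, and for $m=1$ it is the Ginibre process. A direct computation, given in Section \ref{sec:even}, shows that
\begin{equation}\label{heis}
-\log\P(\gamma(B_r)=0)\sim\frac{r^{d+2}}{(m+1)\,(m+1)!}.
\end{equation}

\begin{theorem}\label{th:even}
Let $d=2m$ and let $\xi$ satisfy {\rm(A)} with $\rho=\pi^{-m}$. Suppose that $\xi$ is not distributed as the image of $\gamma$ under an orthogonal map. Then for every $\eta\in[0,1)$ there are $c,r_0>0$ such that
$$\P(\xi(B_r)\le q)\ \ge\ \exp(c\,r^d\log r)\ \P(\gamma(B_r)\le q)$$
for all $r\ge r_0$ and all integers $0\le q\le\eta\,\E[\xi(B_r)]$.
\end{theorem}

For $d=2$ the only excluded law is that of the Ginibre process. The normalization of $\rho$ is no restriction, by scaling.

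The \emph{sine process} on $\R$ has kernel $\sin(\pi(x-y))/(\pi(x-y))$ and intensity $1$. The negative logarithm of its hole probability for $B_r=[-r,r]$ is asymptotic to $\pi^2r^2/2$ (see \cite{Wid}).

\begin{theorem}\label{th:odd}
\begin{enumerate}
\item[(i)] Let $\xi$ satisfy {\rm(A)}. Suppose that $d$ is odd, or that $K$ is real, or that $K(x,y)$ depends only on $x-y$. Then $\P(\xi(B_r)=0)\ge\exp(-Cr^{d+1})$ for all $r\ge1$.
\item[(ii)] Let $\xi$ satisfy {\rm(A)} with $d=1$ and $\rho=1$. If $\xi$ is not the sine process, then
$$\limsup_{r\to\infty}\,-r^{-2}\log\P(\xi(B_r)=0)<\pi^2/2.$$
\item[(iii)] Let $d\ge3$ be odd and $\rho,a>0$. There is a process $\xi$ that satisfies {\rm(A)} with intensity $\rho$ and has $\P(\xi(B_r)=0)\le\exp(-ar^{d+1})$ for all large $r$.
\end{enumerate}
\end{theorem}

We apply these theorems to the statistic studied in \cite{Otto}. Let $R_{n,k}(\xi)$ be the maximum, over $x\in\xi\cap B_n$, of the distance from $x$ to its $k$th nearest neighbor in $\xi$, where $\max\emptyset=0$. It is nondecreasing in $n$ and $k$.

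\begin{corollary}\label{cor}
Fix $k\in\N$. The following statements hold almost surely as $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $d=2m$ and define $t_n$ by $\P(\gamma(B_{\sqrt{t_n}})=0)=n^{-d}$, so that $t_n^{m+1}\sim d(m+1)(m+1)!\log n$. Then $R_{n,k}(\gamma)^2=t_n+O(1)$. For every $\xi$ as in Theorem \ref{th:even} there is $c>0$ such that, eventually,
$$R_{n,1}(\xi)^2\ge t_n+c\log\log n .$$
\item[(ii)] For the sine process, $R_{n,k}^2/\log n\to2/\pi^2$. For every other process satisfying {\rm(A)} with $d=\rho=1$, we have $\liminf R_{n,1}^2/\log n>2/\pi^2$.
\item[(iii)] For $\xi$ as in Theorem \ref{th:odd}{\rm(i)}, $\liminf R_{n,1}^{d+1}/\log n>0$. For odd $d\ge3$ and $\rho,\eps>0$, some process satisfying {\rm(A)} with intensity $\rho$ has $\limsup R_{n,k}^{d+1}/\log n\le\eps$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem}
(i) In the plane, the order $r^2\log r$ in Theorem \ref{th:even} cannot be improved; see the end of Section \ref{sec:even}.

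(ii) For $d=2$ we have $t_n^2\sim8\log n\sim4\log|B_n|$. This matches the constant in \cite{LO}, and the one in \cite[Corollary 3]{Otto} if $n$ there is read as the area of the window rather than its radius. By Corollary \ref{cor}, the order $\sqrt{\log n}$ for the area of the largest nearest neighbor ball is the smallest possible under (A). Real kernels and convolution kernels, including the most repulsive kernel of \cite{BL}, give at least the order $(\log n)^{2/3}$.

(iii) Invariance under all translations is essential. Placing one independent point in each cell of a lattice gives a periodic DPP without any large holes.

(iv) The radius $r_0$ depends on $\xi$. We do not know whether the Ginibre process minimizes the hole probability for every radius, and we do not treat non-Hermitian kernels.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Counting probabilities and eigenvalues}
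For a bounded Borel set $B$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the compression $K_B$ of $K$ to $L^2(B)$. Their sum is $\rho|B|$, and $\xi(B)$ is distributed as a sum of independent Bernoulli variables with means $\lambda_i$ (see \cite[Theorem 7]{HKPV}). For integers $M\ge2\rho|B|$ and $0\le q\le M$ it follows that
\begin{equation}\label{count}
4^{-\rho|B|}\prod_{q<i\le M}(1-\lambda_i)\ \le\ \P(\xi(B)\le q)\ \le\ 2^M\prod_{q<i\le M}(1-\lambda_i).
\end{equation}
For the lower bound, require all variables with $i>q$ to vanish, and note that for $i>M$ we have $\lambda_i\le1/2$ and hence $1-\lambda_i\ge4^{-\lambda_i}$. The upper bound is a union bound over the choice of $M-q$ vanishing variables among the first $M$.

\subsection{A normal form for the kernel}
Recovering a matrix from its principal minors through cyclic products is a classical method (see \cite{Loe}). Here continuity removes the usual ambiguities.

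\begin{lemma}\label{lem:normal}
Under {\rm(A)}, the process $\xi$ has a kernel of the form $\kappa(x-y)e^{i\sigma(x,y)}$ that satisfies {\rm(A)}, where $\kappa\in L^2(\R^d)$ and $\sigma$ is a real antisymmetric bilinear form. If $K$ is real or a convolution kernel, one can take $\sigma=0$.
\end{lemma}

\begin{proof}
By continuity, all determinants $\det(K(x_i,x_j))$ are invariant under a common translation of the points. We show by induction that the same holds for
$$Z(x_1,\dots,x_n)=K(x_1,x_2)K(x_2,x_3)\cdots K(x_n,x_1).$$
The cases $n=1,2$ are clear. They show that $K(x,x)=\rho$ and that $|K|$, and hence $|Z|$, is invariant. Let $n\ge3$. If $K(x_i,x_j)\ne0$ for two indices that are not cyclically adjacent, then $|K(x_i,x_j)|^2Z$ is a product of two shorter cyclic products, and we are done. Otherwise the determinant equals $2(-1)^{n-1}\re Z$ plus a polynomial in shorter cyclic products. Then $\re Z$ is invariant, so $Z$ takes at most two values under translations. Being continuous, it is invariant.

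Choose $\delta>0$ with $K(x,y)\neq0$ for $|x-y|<\delta$. For a chain $0=x_0,\dots,x_n=x$ with steps shorter than $\delta$, put
$$\omega(a,x)=\prod_{j=1}^n\frac{K(x_j+a,x_{j-1}+a)}{K(x_j,x_{j-1})}.$$
The invariance of $Z$ shows that this does not depend on the chain and that
\begin{equation}\label{cov}
K(x+a,y+a)=\omega(a,x)K(x,y)\overline{\omega(a,y)}.
\end{equation}
The function $\omega$ is continuous, has modulus one and satisfies $\omega(a,0)=1$. Since \eqref{cov} determines $\omega(a,\cdot)$ up to a constant factor, composing two translations gives
$$\omega(a,b+x)\,\omega(b,x)=\omega(a+b,x)\,\omega(a,b).$$
By Bargmann's classification \cite{Bar}, every continuous unimodular solution of this equation on $\R^d$ has the form $\omega(a,x)=e^{i\sigma(x,a)}\chi(a)\chi(x)/\chi(a+x)$, with $\sigma$ antisymmetric and bilinear and $\chi$ continuous and unimodular. The kernel $K'(x,y)=\chi(x)K(x,y)\overline{\chi(y)}$ defines the same process, and \eqref{cov} gives $K'(x,y)=K'(x-y,0)e^{i\sigma(x,y)}$. From $K^2\le K$ we get $\int|K(x,0)|^2\d x\le\rho$. Finally, if $K$ is real or a convolution kernel, then $\omega\equiv1$.
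\end{proof}

From now on $K$ has this form. After an orthogonal change of coordinates, $\R^d=\C^m\times\R^l$ and
\begin{equation}\label{sigma}
\sigma((z,y),(w,y'))=\sum_{j=1}^mb_j\im(z_j\overline{w_j}),\qquad b_1,\dots,b_m>0 .
\end{equation}
The form is \emph{degenerate} if $l\ge1$. This is always so when $d$ is odd.

\subsection{Degenerate forms}
We write $\hat u(\nu)=\int u(y)e^{-2\pi i\nu\cdot y}\d y$ and use the following uncertainty principle (see \cite{Kov} or \cite{Jam}). If $E\subset\R^l$ has finite measure, there is $C$ such that
\begin{equation}\label{up}
\int_{E^c}|\hat u|^2\ge e^{-Cr}\int|u|^2\qquad\text{for all $r\ge1$ and all $u\in L^2(\R^l)$ supported in $B_r$.}
\end{equation}

\begin{lemma}\label{lem:deg}
If $\sigma$ is degenerate, then for $r\ge1$ and fixed $k$,
$$\|K_{B_r}\|\le1-e^{-Cr},\qquad \P(\xi(B_r)=0)\ge e^{-Cr^{d+1}},\qquad \P(\xi(B_r)\le k)\le e^{Cr^d}\,\P(\xi(B_r)=0).$$
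\end{lemma}

\begin{proof}
Take the Fourier transform in $y\in\R^l$. At frequency $\nu$, the operator $K$ acts on $L^2(\C^m)$ with kernel $\kappa_\nu(z-w)e^{i\sigma(z,w)}$, where $\kappa_\nu$ is the partial Fourier transform of $\kappa$. Such a twisted convolution has operator norm at most $C_0\|\kappa_\nu\|_2$, with $C_0$ depending only on $\sigma$ (see \cite[Section 1.3]{Fol}; for $m=0$ it is a scalar). Since $\int\|\kappa_\nu\|_2^2\,\d\nu<\infty$, the set $E=\{\nu:C_0\|\kappa_\nu\|_2>1/2\}$ has finite measure. For $\psi$ supported in $B_r$ we apply \eqref{up} for each $z$ and obtain
$$\langle(1-K)\psi,\psi\rangle\ge\frac12\int_{\C^m}\int_{E^c}|\hat\psi(z,\nu)|^2\,\d\nu\,\d z\ge\frac12e^{-Cr}\|\psi\|^2 .$$
This is the first bound. The other two follow from it and \eqref{count}.
\end{proof}

\subsection{Complex Hermite functions}
We recall some standard facts (see \cite[Chapter 1]{Fol}). Let $\F$ be the Fock space of entire functions on $\C^m$ with orthonormal basis $e_\al(w)=w^\al/\sqrt{\al!}$, $\al\in\N_0^m$. We write $|\al|=\sum_j\al_j$. The unitary operators $W_ag(w)=e^{\langle w,a\rangle-|a|^2/2}g(w-a)$, $a\in\C^m$, act irreducibly on $\F$. The function $|g(w)|e^{-|w|^2/2}$ vanishes at infinity, and $W_a$ translates it by $a$.

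The functions
$$e_{\al,\be}(z)=(\pi^m\al!\be!)^{-1/2}e^{-|z|^2/2}(\bar z-\partial_z)^\be z^\al,\qquad \al,\be\in\N_0^m,$$
form an orthonormal basis of $L^2(\C^m)$. We identify this space with $\F\otimes\F$ through $e_{\al,\be}=e_\al\otimes e_\be$. Then
\begin{equation}\label{trans}
(W_a\otimes1)\psi(z)=e^{i\im\langle z,a\rangle}\psi(z-a),\qquad(1\otimes W_{\bar a})\psi(z)=e^{-i\im\langle z,a\rangle}\psi(z-a).
\end{equation}
Since $e_{\al,\be}(0)=\pi^{-m/2}(-1)^{|\al|}\delta_{\al\be}$, the second identity gives
\begin{equation}\label{dens}
\sum_\al|(e_\al\otimes g)(z)|^2=\pi^{-m}\|g\|^2,\qquad z\in\C^m,\ g\in\F.
\end{equation}
For a unitary matrix $U$ we have $(f\otimes g)\circ U=(f\circ U)\otimes(g\circ\overline U)$.

The rotations $z_j\mapsto e^{i\vartheta_j}z_j$ multiply $e_{\al,\be}$ by $e^{i(\al-\be)\cdot\vartheta}$. We call $\al-\be\in\Z^m$ the \emph{weight} of $e_{\al,\be}$. The weight spaces are orthogonal, and they are preserved under multiplication by bounded functions of
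$$s=(s_1,\dots,s_m):=(|z_1|^2,\dots,|z_m|^2).$$
The image of $\pi^{-m}\d z$ under $z\mapsto s$ is Lebesgue measure on $\R_+^m$, and
$$\pi^m|e_{\al,0}|^2=\phi_\al(s):=\prod_js_j^{\al_j}e^{-s_j}/\al_j!\,.$$

Each $e_{\al,\be}$ is a product over the coordinates, and for $m=1$
\begin{equation}\label{lag}
e_{\al,\be}(\sqrt s\,e^{i\vartheta})=(\pi\al!\be!)^{-1/2}e^{i(\al-\be)\vartheta}s^{|\al-\be|/2}e^{-s/2}p_{\al,\be}(s).
\end{equation}
Here $p_{\al,\be}$ is the monic Laguerre polynomial of degree $\min(\al,\be)$ for the measure $s^ae^{-s}\d s$, $a=|\al-\be|$. The Jacobi matrix of this measure has diagonal entries $2i+a+1$ and off-diagonal entries $\sqrt{i(i+a)}$. By Gershgorin's theorem,
\begin{equation}\label{zeros}
\text{all zeros of $p_{\al,\be}$ lie in }[0,(\sqrt\al+\sqrt\be)^2].
\end{equation}
The same matrix shows that under the density $|e_{\al,\be}|^2$, the variable $s$ has mean $\al+\be+1$ and variance $2\al\be+\al+\be+1$.

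\section{Proof of Theorem \ref{th:even}}\label{sec:even}

Put $t=r^2$, so that $\E[\xi(B_r)]=t^m/m!$. All estimates are for large $t$ and are uniform in $q\le\eta t^m/m!$. Let $u$ be the largest integer with $\#\{\al:|\al|<u\}\le q$. Then
\begin{equation}\label{u}
u^m/m!\le q,\qquad 0\le u\le\eta^{1/m}t .
\end{equation}
We also put $L=\lceil At\rceil$, where the constant $A\ge2$ is chosen in Step 3.

\medskip
{\em Step 1: The Heisenberg process.} The operator of $\gamma$ is the projection onto the span of the $e_{\al,0}$. These functions have distinct weights, so for $\gamma$ and $B_r$ the numbers $1-\lambda_i$ are
\begin{equation}\label{Gam}
\Gamma_\al:=\int_{|z|>r}|e_{\al,0}|^2=\P(X_t\le|\al|+m-1),\qquad\al\in\N_0^m,
\end{equation}
where $X_t$ is Poisson with mean $t$. Let $I(x)=1-x+x\log x$ on $[0,1]$ and $I(x)=0$ for $x>1$. We have $\Gamma_\al\ge e^{-t}$, and by the Chernoff bound and Stirling's formula,
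\begin{equation}\label{GamI}
t^{-C}\le\Gamma_\al\, e^{tI(|\al|/t)}\le t^C .
\end{equation}
Apply \eqref{count} with $M=\#\{\al:|\al|\le L\}$. The shell $|\al|=u$ has $O(t^{m-1})$ elements, so
\begin{equation}\label{heis2}
\P(\gamma(B_r)\le q)=e^{O(t^m)}\prod_{u\le|\al|\le L}\Gamma_\al=\exp\big(-t^{m+1}(J(u/t)+o(1))\big),
\end{equation}
where
$$J(y)=\frac1{(m-1)!}\int_y^1x^{m-1}I(x)\,\d x .$$
Since $J(0)=1/((m+1)(m+1)!)$, this proves \eqref{heis}. By \eqref{u}, $J(u/t)$ is bounded away from zero. If $\sigma$ is degenerate, the theorem therefore follows from Lemma \ref{lem:deg}. We assume from now on that $l=0$ in \eqref{sigma}.

\medskip
{\em Step 2: The structure of $K$.} We map $\xi$ by $z_j\mapsto\sqrt{b_j}\,z_j$ and keep the letter $K$ for the new kernel. Then $\sigma(z,w)=\im\langle z,w\rangle$, and $B_r$ becomes
$$\Omega=\Big\{z:\sum_js_j/b_j\le t\Big\}.$$
Let $P$ and $Q$ be multiplication by the indicators of $\Omega$ and $\Omega^c$. They preserve the weight spaces.

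By \eqref{trans}, $K$ commutes with all $W_a\otimes1$. Schur's lemma gives $K=1\otimes S$ with $0\le S\le1$. By \eqref{dens}, $\tr PKP=\pi^{-m}|\Omega|\tr S$. This trace also equals $\pi^{-m}|B_r|$. Hence, with $V=\ker(1-S)$,
\begin{equation}\label{rank}
N:=\dim V\le\tr S=(b_1\cdots b_m)^{-1}.
\end{equation}
Let $\Pi$ be the projection onto $\F\otimes V$. As $S$ is compact,
\begin{equation}\label{gap}
1-K\ge c\,(1-\Pi).
\end{equation}
If $N=0$, then \eqref{count} gives $\P(\xi(B_r)=0)\ge e^{-Ct^m}$, and we are done. So let $N\ge1$.

Let $\prec$ be the lexicographic order on $\Z^m$ in which the first coordinate is compared last. It is translation invariant and well-orders $\N_0^m$. By Gaussian elimination, $V$ has a basis
\begin{equation}\label{basis}
g_i=e_{\be^i}+\sum_{\be\succ\be^i}c_{i,\be}e_\be,\qquad i=1,\dots,N,
\end{equation}
with distinct $\be^1,\dots,\be^N$. Put $\ell_0=\max_i|\be^i|$ and let $\Pi_0$ be the projection onto the span of the $e_{\al,\be}$ with $|\be|\le\ell_0$. Truncation at degree $\ell_0$ is injective on $V$, so
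\begin{equation}\label{inj}
\|\Pi_0\psi\|\ge c\|\psi\|,\qquad\psi\in\F\otimes V .
\end{equation}

\medskip
{\em Step 3: Reduction to a finite determinant.} Let $\mathcal H$ be the span of the $e_\al\otimes g_i$ with $|\al|\le L$. Decompose $\psi\in\F\otimes V$ as $\psi'+\psi''$ with $\psi'\in\mathcal H$ and $\psi''\perp\mathcal H$. We claim that if $A$ is large enough, then
\begin{equation}\label{trunc}
\|Q\psi'\|^2+\|\psi''\|^2\le C\|Q\psi\|^2 .
\end{equation}
This requires no decay of the coefficients in \eqref{basis}. In the proof of \eqref{trunc}, constants do not depend on $A$.

First, let $Y$ be the projection onto the span of the $e_{\al,\be}$ with $|\be|-|\al|\le\ell_0$. Its range is a sum of weight spaces, so it commutes with $Q$. Since $Y\ge\Pi_0$, we have $\|Y\psi'\|\ge c\|\psi'\|$. Moreover, $Y\psi'$ is $e^{-|z|^2/2}$ times a polynomial in $z,\bar z$ of degree at most $D=2L+\ell_0$. A polynomial $p$ of degree at most $D$ in one real variable satisfies $\int_{-a}^a|p|^2\le C^{D+1}\int_a^{2a}|p|^2$, as one sees by expanding it in the Legendre polynomials of $[a,2a]$. We use this in the variable $\re z_1$ with $a=\sqrt{b_1t}$. As $\Omega\subset\{|\re z_1|\le a\}$, we get $\|PY\psi'\|^2\le C^{D+1}e^{4a^2}\|QY\psi'\|^2$. Thus
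\begin{equation}\label{remez}
\|\psi'\|\le C^L\|Q\psi'\|\le C^L(\|Q\psi\|+\|\psi''\|).
\end{equation}

Second, let $Z$ be the projection onto the span of the $e_{\al,\be}$ with $|\al|>L$ and $|\be|\le\ell_0$. For such indices, $|(\bar z-\partial_z)^\be z^\al|^2\le(1+|\al|)^{2\ell_0}(Ct)^{|\al|+\ell_0}$ on $\Omega$. Since $\sum_{|\al|=j}1/\al!=m^j/j!$, we find for large $A$ that
$$\|ZP\|^2\le\sum_{|\al|>L,\ |\be|\le\ell_0}\|Pe_{\al,\be}\|^2\le\sum_{j>L}(Ct/j)^j\le(C/A)^L .$$
Now $Z\psi=\Pi_0\psi''$. So \eqref{inj} and \eqref{remez} give
$$c\|\psi''\|\le\|Z\psi\|\le\|Q\psi\|+\|ZP\|\,\|\psi\|\le\|Q\psi\|+(C/A)^{L/2}(\|Q\psi\|+\|\psi''\|).$$
Fix $A$ so large that the last prefactor tends to zero. Then $\|\psi''\|\le C\|Q\psi\|$, and \eqref{trunc} follows.

Let $G$ be the compression of $Q$ to $\mathcal H$, and let $\mu_1\le\dots\le\mu_M\le1$ be its eigenvalues. Here $M=\dim\mathcal H$ satisfies $2t^m/m!\le M\le Ct^m$. The left side of \eqref{trunc} is the quadratic form of $G\oplus1$, and $P\Pi P$ and $\Pi P\Pi$ have the same nonzero eigenvalues. By \eqref{gap}, \eqref{trunc} and the min-max principle, the eigenvalues of $K_\Omega$ satisfy $1-\lambda_i\ge c\mu_i$ for $i\le M$. By interlacing, $\prod_{i>q}\mu_i$ is at least the determinant of the compression of $G$ to any subspace of codimension at most $q$.

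Write $\Gram$ for the Gram determinant of a family of vectors. Let $\Lambda$ arise from $\{\al:|\al|\le L\}$ by deleting at most $q/N$ elements. The vectors $e_\al\otimes g_i$, $\al\in\Lambda$, have Gram determinant $\Gram(g_1,\dots,g_N)^{\#\Lambda}\le e^{Ct^m}$. Hence \eqref{count} yields
\begin{equation}\label{red}
\P(\xi(B_r)\le q)\ge e^{-Ct^m}\Gram\big(Q(e_\al\otimes g_i):\al\in\Lambda,\ i\le N\big).
\end{equation}

\medskip
{\em Step 4: Passing to the lowest monomials.} We claim that
\begin{equation}\label{tri}
\Gram\big(Q(e_\al\otimes g_i):\al\in\Lambda,\ i\le N\big)\ge\Gram\big(Qe_{\al,\be^i}:\al\in\Lambda,\ i\le N\big).
\end{equation}
List the pairs $(\al,i)$ so that $\al-\be^i$ is nondecreasing for $\prec$. A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. By \eqref{basis}, $Q(e_\al\otimes g_i)$ equals $Qe_{\al,\be^i}$ plus terms of weight strictly below $\al-\be^i$.

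Fix $(\al,i)$ and project onto the space of weight $\al-\be^i$. This does not increase distances. It sends $Q(e_\al\otimes g_i)$ to $Qe_{\al,\be^i}$, and it sends each predecessor $Q(e_{\al'}\otimes g_{i'})$ either to $Qe_{\al',\be^{i'}}$ or to zero. So each distance on the left of \eqref{tri} is at least the corresponding distance on the right.

\medskip
{\em Step 5: The leading order.} For $|\al|\le L$ put
$$x(\al)=\frac1t\sum_j\frac{\al_j}{b_j},\qquad w_j=\frac{\al_j}{b_j\,t\,x(\al)},\qquad h(\al)=\sum_j\frac{w_j}{b_j},$$
with $w=(1,0,\dots,0)$ if $\al=0$. Thus $w$ is a probability vector. We first find $s^*\in[0,Ct]^m$ with $\sum_js_j^*/b_j\ge t$ such that
\begin{equation}\label{cube}
\phi_\al(s)\ge t^{-C}e^{-tI(x(\al))/h(\al)}\qquad\text{on the cube }\Delta_\al:=s^*+[1,2]^m .
\end{equation}
By Stirling's formula, $\phi_\al\ge t^{-C}\exp(-\sum_j[s_j^*-\al_j-\al_j\log(s_j^*/\al_j)])$ on such a cube, where the logarithmic term is zero if $\al_j=0$. Write $x=x(\al)$ and $h=h(\al)$. For $x\ge1$ take $s^*=\al$, and for $\al=0$ take $s^*=(b_1t,0,\dots,0)$. Otherwise take $s_j^*=\al_j(1+\theta/b_j)$ with $\theta=(1-x)/(xh)$, so that $\sum_js_j^*/b_j=t$. The function
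$$\zeta(y)=1-\frac{\log(1+y)}y=1-\int_0^1\frac{\d v}{1+vy}$$
is concave. So the sum in the exponent is
$$\theta tx\sum_jw_j\zeta(\theta/b_j)\le\theta tx\,\zeta(\theta h)=tI(x)/h,$$
which proves \eqref{cube}.

Next let $\psi$ be a unit vector of weight $\al-\be^i$ in the range of $\Pi_0$. By \eqref{lag}, $\pi^m|\psi|^2=|p(s)|^2\phi_{\al'}(s)$, where $|\al_j'-\al_j|\le\ell_0$ and $p$ is a polynomial of degree at most $\ell_0$. Equivalence of norms on such polynomials gives $|p(s)|^2\le C(1+|s-s^*|)^{2\ell_0}\int_{\Delta_\al}|p|^2$. Integrating against $\phi_{\al'}$ shows that $\int_{\Delta_\al}|p|^2\ge t^{-C}$. Also $\phi_{\al'}\ge t^{-C}\phi_\al$ on $\Delta_\al$. Therefore
\begin{equation}\label{sector}
\|Q\psi\|^2\ge t^{-C}e^{-tI(x(\al))/h(\al)} .
\end{equation}
The Gram matrix on the right of \eqref{tri} is block diagonal with respect to the weights, and \eqref{sector} bounds the smallest eigenvalue of the block that contains $(\al,i)$.

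Choose $\Lambda=\{\al:|\al|\le L,\ tx(\al)\ge u-\sum_j1/b_j\}$. The unit cubes $\al+[0,1)^m$ of the deleted indices lie in a simplex of volume $b_1\cdots b_mu^m/m!$. By \eqref{u} and \eqref{rank}, this is at most $q/N$. Combining \eqref{red}, \eqref{tri} and \eqref{sector} and passing to a Riemann integral, we get
\begin{equation}\label{lead}
-\log\P(\xi(B_r)\le q)\le Nt\sum_{\al\in\Lambda}\frac{I(x(\al))}{h(\al)}+Ct^m\log t=t^{m+1}\big(\Theta J(u/t)+o(1)\big).
\end{equation}
Here $\Theta=Nb_1\cdots b_m\,\E[1/h]$, where $h=\sum_jw_j/b_j$ with $w$ uniform on the simplex of probability vectors. Computing $\int_{\R_+^m}e^{-\sum_jy_j/b_j}\d y$ in the coordinates $y=xw$ gives $\E[h^{-m}]=b_1\cdots b_m$. By Jensen's inequality and \eqref{rank},
$$\Theta\le N(b_1\cdots b_m)^{1+1/m}\le N^{-1/m}\le1 .$$
For $m\ge2$, equality in Jensen's inequality forces $h$ to be constant, that is, all $b_j$ to be equal. So $\Theta=1$ only if $N=1$ and $b_1=\dots=b_m=1$. In all other cases, the theorem follows from \eqref{heis2} and \eqref{lead}.

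\medskip
{\em Step 6: The case $N=1$ and $b_1=\dots=b_m=1$.} Now $\Omega=B_r$ and $\tr S=1$, so $S$ is the projection onto a single function $g$. By \eqref{trans}, replacing $g$ by $W_ag$ translates the kernel and conjugates it by a unimodular function. This does not change the law of $\xi$. We may also compose $g$ with a unitary map, which rotates $\xi$. We make such replacements before applying Steps 2--5. We take $\Lambda=\{\al:u\le|\al|\le L\}$.

\smallskip
(a) {\em The function $g$ has a zero.} We move the zero to the origin. Then $\be:=\be^1\neq0$. By \eqref{heis2}, \eqref{red} and \eqref{tri},
\begin{equation}\label{ratio}
\frac{\P(\xi(B_r)\le q)}{\P(\gamma(B_r)\le q)}\ge e^{-Ct^m}\prod_{\al\in\Lambda}\frac{\|Qe_{\al,\be}\|^2}{\Gamma_\al}.
\end{equation}
By \eqref{GamI} and \eqref{sector}, every factor is at least $t^{-C_1}$ for some constant $C_1$. Fix a small $\eps>0$. If $|\al|\ge(1+\eps)t$, then under $|e_{\al,\be}|^2$ the variable $|z|^2$ has mean at least $(1+\eps)t$ and variance $O(t)$. So the factor is at least $1/2$.

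Call $\al$ \emph{good} if $|\al|\le(1-\eps)t$ and $\min_j\al_j\ge\eps t$. Under $\phi_\al$, the vector $s/\sum_js_j$ has a Dirichlet distribution and is independent of $\sum_js_j$. Uniformly over good $\al$, it concentrates at $\al/|\al|$. Hence the set
$$\Big\{s:\sum_js_j>t,\ s_j\ge(1+\eps/2)\al_j\text{ for all }j\Big\}$$
has $\phi_\al$-mass at least $\Gamma_\al/2$. On this set, \eqref{lag} and \eqref{zeros} give
$$\frac{|e_{\al,\be}|^2}{|e_{\al,0}|^2}=\prod_j\frac{p_{\al_j,\be_j}(s_j)^2}{\be_j!\,s_j^{\be_j}}\ge c_\eps\prod_js_j^{\be_j}\ge c_\eps' t .$$
So good indices contribute factors of at least $c_\eps't/2$.

The set $\Lambda$ contains at least $((1-\eta)/m!-C\eps)t^m$ good indices. It contains at most $C\eps t^m$ other indices with $|\al|<(1+\eps)t$. Here $C$ and $C_1$ do not depend on $\eps$. For small $\eps$, the right side of \eqref{ratio} is therefore at least $\exp(ct^m\log t)$.

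\smallskip
(b) {\em The function $g$ has no zero.} As $|g(w)|\le Ce^{|w|^2/2}$, the entire function $\log g$ is a polynomial of degree at most two. We move the maximum of $|g(w)|e^{-|w|^2/2}$ to the origin, which removes the linear part, and normalize $g(0)=1$. If the quadratic part vanished, $K$ would be the kernel of $\gamma$, which is excluded. After a unitary change of coordinates we thus have
$$g(w_1,0,\dots,0)=e^{\tau w_1^2/2},\qquad\tau\ne0 .$$
Let $\delta_\al$ be the squared distance of $Q(e_\al\otimes g)$ from the span of the $Q(e_{\al'}\otimes g)$ with $\al'\in\Lambda$ and $\al'\prec\al$. The Gram determinant in \eqref{red} is $\prod_{\al\in\Lambda}\delta_\al$, and Step 4 gives $\delta_\al\ge\Gamma_\al$. Let $\ell$ be an even integer with $\ell\sim t/\log t$, and let $j=\lfloor t/\log^2t\rfloor$. We show that
\begin{equation}\label{gain}
\delta_\al\ge e^\ell\,\Gamma_\al\qquad\text{if }\al\ne0,\quad u\le|\al|\le u+j,\quad\al_1=\max_i\al_i .
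\end{equation}
There are at least $cj^m$ such indices, and $\ell j^m$ is of larger order than $t^m\log t$. So \eqref{gain}, \eqref{red} and \eqref{heis2} will finish the proof.

Let $\psi$ be $e_\al\otimes g$ plus any linear combination of the $e_{\al'}\otimes g$ with $\al'\in\Lambda$ and $\al'\prec\al$. Let $\psi_0$ be its component of weight $\al-\ell\mathbf e$, where $\mathbf e=(1,0,\dots,0)$. An index $\al'$ can contribute to $\psi_0$ only if $\al'\ge\al-\ell\mathbf e$ coordinatewise. By the choice of $\prec$ and $\Lambda$, this forces $\al'=\al-i\mathbf e$ with $i\le j'$, where $D=\min(\al_1,\ell)$ and $j'=\min(j,D)$. Hence
$$\psi_0=\sum_{i=0}^{j'}a_i\,e_{\al-i\mathbf e,(\ell-i)\mathbf e},\qquad|a_0|^2=\Big(\frac{|\tau|}2\Big)^\ell\binom\ell{\ell/2}\ge c^\ell .$$
By \eqref{lag},
\begin{equation}\label{psi0}
\pi^m|\psi_0|^2=\frac{|a_0|^2}{\ell!}\,s_1^{\ell-2D}\,|p(s_1)|^2\,\phi_\al(s),
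\end{equation}
where $p$ is monic of degree $D$ and is orthogonal, for the measure $s^{|\al_1-\ell|}e^{-s}\d s$, to all polynomials of degree less than $D-j'$. The real polynomial $\re p$ has the same properties.

A classical argument (see \cite{Sho}) shows that $\re p$ has at least $D-j'$ zeros in the interval $[0,(\sqrt{\al_1}+\sqrt\ell)^2]$. Suppose it has fewer. Multiply it by the monic polynomial whose zeros are its sign changes in the interior of this interval. The product has degree at most $2D-1$, has integral zero, and does not change sign on the interval. By \eqref{zeros}, the interval contains the $D$ nodes of the Gauss quadrature. So $\re p$ vanishes at all these nodes, a contradiction.

On the cube $\Delta_\al$ from Step 5 we have $s^*=t\al/|\al|$. Hence $ct\le s_1\le Ct$, and by \eqref{u},
$$s_1-(\sqrt{\al_1}+\sqrt\ell)^2\ge(t-|\al|)/m-o(t)\ge ct .$$
Thus $|p(s_1)|\ge(ct)^{D-j'}|\tilde p(s_1)|$ on $\Delta_\al$, with $\tilde p$ monic of degree $j'$. On an interval of length one, $\int|\tilde p|^2\ge16^{-j'}/(2j'+1)$ by the extremal property of the Legendre polynomials. We integrate \eqref{psi0} over $\Delta_\al$ and use \eqref{GamI} and \eqref{cube}. This gives
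$$\|Q\psi\|^2\ge\|Q\psi_0\|^2\ge c^\ell\,\ell^{-\ell}\,t^{\ell-2j-C}\,\Gamma_\al\ge(c\log t)^\ell\,\Gamma_\al,$$
because $t^{2j+C}\le C^\ell$. This proves \eqref{gain} and Theorem \ref{th:even}. \qed

\medskip
To verify Remark \ref{rem}(i), take $m=1$ and $g=e_1$. The numbers $1-\lambda_i$ are then
$$\|Qe_{\al,1}\|^2=\Gamma_\al+(t-\al)e^{-t}t^\al/\al!\le(1+t)\Gamma_\al,$$
where the identity follows by differentiating in $t$. By \eqref{heis2}, the hole probability is at most $e^{Ct\log t}\,\P(\gamma(B_r)=0)$.

\section{Proof of Theorem \ref{th:odd}}\label{sec:odd}

Part (i) follows from Lemmas \ref{lem:normal} and \ref{lem:deg}.

For part (ii) we need the fractional Saint-Venant inequality. Let $|\nabla|=(-\d^2/\d\nu^2)^{1/2}$, with quadratic form
$$\mathcal E(w)=\frac1{2\pi}\iint\frac{(w(\nu)-w(\nu'))^2}{(\nu-\nu')^2}\,\d\nu\,\d\nu'.$$
If $w\ge0$ lies in $H^{1/2}(\R)$ and $|\{w>0\}|\le a$, then
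\begin{equation}\label{sv}
\Big(\int w\Big)^2\le\frac{\pi a^2}8\,\mathcal E(w).
\end{equation}
For $w\ne0$, equality implies that $\{w>0\}$ is an interval of length $a$, up to a null set. Indeed, the symmetric decreasing rearrangement satisfies $\mathcal E(w^*)\le\mathcal E(w)$, with equality only if $w$ is a translate of $w^*$ (see \cite[Theorem A.1]{FS}). The function $w_a(\nu)=(a^2/4-\nu^2)_+^{1/2}$ satisfies $|\nabla|w_a=1$ on $(-a/2,a/2)$ and $\mathcal E(w_a)=\pi a^2/8$. Both claims follow by applying the Cauchy--Schwarz inequality to $\int w^*=\mathcal E(w^*,w_a)$.

\begin{proof}[Proof of Theorem \ref{th:odd}{\rm(ii)}]
By Lemma \ref{lem:normal}, $K(x,y)=\int f(\nu)e^{2\pi i\nu(x-y)}\d\nu$ with $0\le f\le1$ and $\int f=1$. Write $K_T=K_{[0,T]}$ and $F(T)=-\log\det(1-K_T)$. It suffices to show that $\limsup F'(T)/T<\pi^2/4$ unless $f$ is the indicator of an interval, in which case $\xi$ is the sine process.

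The derivative of $F$ is the diagonal value of the resolvent kernel at the moving endpoint. By stationarity we may move the left endpoint. With $k_0=K(\cdot,0)|_{[0,T]}$, this gives
$$F'(T)=1+\langle(1-K_T)^{-1}k_0,k_0\rangle=\sup_{u\in C_c^\infty(0,T)}\Phi(u),$$
where
$$\Phi(u)=1+2\re\langle u,k_0\rangle-\langle(1-K_T)u,u\rangle=\int f\,|1+\hat u|^2-\|u\|^2 .$$
For $T\ge2$ choose $u$ with $\Phi(u)>F'(T)-1\ge0$. The curve $\hat u(\R)$ has area zero. After multiplying $u$ by a complex number close to $1$, we may thus assume that $G=1+\hat u$ has no real zero. Then $v=\log|G|^2$ is a Schwartz function. It satisfies
\begin{equation}\label{v}
v\le CT,\qquad\int v\ge0,\qquad|\nabla|v\le2\pi T .
\end{equation}

For the first bound, $\Phi(u)\ge0$ and Lemma \ref{lem:deg} give $e^{-CT}\|u\|^2\le1+2\|u\|$, so $|G|\le1+\sqrt T\|u\|\le e^{CT}$. For the second, $G$ is bounded and analytic in the lower half-plane, so $\log|G(-iy)|^2$ is at most the Poisson integral of $v$. Multiply by $\pi y$ and let $y\to\infty$, noting that $\hat u(-iy)$ decays exponentially.

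For the third bound, the entire function $\tilde G(z)=G(z)\overline{G(\bar z)}$ is the Fourier transform of a finite complex measure on $[-T,T]$. Hence
$$\log|\tilde G(\nu+iy)|\le(e^{-y|\nabla|}v)(\nu)+2\pi Ty,\qquad y\ge0,$$
with equality at $y=0$. The left side is even in $y$ and smooth near $y=0$. Differentiating at $y=0$ completes the proof of \eqref{v}.

Since $\int\hat u=u(0)=0$, we have $\|u\|^2=\int(e^v-1)\ge\int(e^v-1-v)$. Therefore
\begin{equation}\label{Phi}
0\le\Phi(u)\le1+\int fv-\int(1-f)(e^v-1-v).
\end{equation}
The last integral has a nonnegative integrand, and by \eqref{v} it is at most $CT$. So the set $U_T=\{v>\sqrt T\}$ satisfies $\int_{U_T}(1-f)\to0$ as $T\to\infty$. Put $E=\{f=1\}$, so that $|E|\le1$. Since $|\{1-\eps<f<1\}|\to0$ as $\eps\to0$, we get $|U_T\setminus E|\to0$.

Let $w_T=(v-\sqrt T)_+/(2\pi T)$. By \eqref{v} and the double integral formula for $\mathcal E$,
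$$0\le w_T\le C,\qquad\mathcal E(w_T)\le\frac{\mathcal E(v,w_T)}{2\pi T}\le\int w_T .$$
Then \eqref{sv} gives $\int w_T\le\pi|U_T|^2/8\le\pi/8+o(1)$. On the other hand, by \eqref{Phi},
$$F'(T)\le2+\sqrt T+2\pi T\int w_T .$$
Suppose that $\limsup F'(T)/T\ge\pi^2/4$. Then $\int w_T\to\pi/8$ along a sequence, and along a subsequence $w_T$ converges weakly in $L^2$ to some $w\ge0$. Since $w_T\le C$ and $|U_T\setminus E|\to0$, the limit vanishes outside $E$ and has $\int w=\pi/8$. By lower semicontinuity, $\mathcal E(w)\le\pi/8$. So equality holds in \eqref{sv} with $a=1$, and $E$ contains an interval of length one up to a null set. As $\int f=1$, the function $f$ is the indicator of this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:odd}{\rm(iii)}]
Let $d=2m+1$. On $\C^m\times\R$, take the product of the kernel of $b^{-1/2}\gamma$ and the sine kernel scaled to intensity $\rho_1$, where $(b/\pi)^m\rho_1=\rho$. This kernel satisfies (A). The ball $B_r$ contains the product of a ball of radius $r/2$ in $\C^m$ and an interval of length $r$. On this cylinder the eigenvalues are $(1-\Gamma_\al)\mu_i$. Here $\Gamma_\al$ is given by \eqref{Gam} with $t=br^2/4$, and the $\mu_i$ are the eigenvalues of the scaled sine kernel on the interval.

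There are at least $(t/2)^m/m!$ indices with $|\al|\le t/2$, and they satisfy $\Gamma_\al\le e^{-cr^2}$. Moreover $1-\mu_i\ge e^{-Cr}$ by Lemma \ref{lem:deg}, and $\sum_i\mu_i=\rho_1r$. For each of these indices and large $r$, the asymptotics for the sine process give
$$\prod_i\big(1-(1-\Gamma_\al)\mu_i\big)\le\exp\big(\rho_1r\,e^{Cr-cr^2}\big)\prod_i(1-\mu_i)\le e^{-\rho_1^2r^2},$$
because $\pi^2/8>1$. Consequently
$$-\log\P(\xi(B_r)=0)\ge\frac{(br^2/8)^m}{m!}\,\rho_1^2r^2=\frac{(\pi/8)^m}{m!}\,\rho\,\rho_1\,r^{d+1}.$$
It remains to choose $\rho_1$ large.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}

\begin{lemma}\label{lem:nn}
Let $\xi$ satisfy {\rm(A)}, let $2\le r\le n/2$, and suppose that $p_0:=\P(\xi(B_r)=0)>0$. Then
$$\P(R_{n,k}>r)\le C(nr)^d\,\P(\xi(B_{r-1/r})\le k),\qquad\P(R_{n,1}<r-1/r)\le\frac{Cr^{3d}}{n^dp_0}.$$
\end{lemma}

\begin{proof}
Cover $B_n$ by at most $C(nr)^d$ balls of radius $1/r$. If $R_{n,k}>r$, one of the concentric balls of radius $r-1/r$ contains at most $k$ points. This proves the first bound.

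For the second, place at least $c(n/r)^d$ disjoint balls of radius $r$ in $B_n$. Call the concentric ball of radius $1/r$ the core. Let $Y$ count the empty balls. Let $Y'$ count the balls with no point outside the core and at most one point in it. Both are sums of indicators of decreasing events. A DPP with a Hermitian kernel is negatively associated \cite[Theorem 3.7]{Lyo}, so decreasing events on disjoint sets are negatively correlated. Hence $Y$ and $Y'$ have variance at most their mean.

By the formula for the first Janossy density, the probability that $B_r$ contains exactly one point and that this point lies in the core is
$$p_0\tr\big(\mathbf 1_{B_{1/r}}K_{B_r}(1-K_{B_r})^{-1}\big)\ge p_0\,\rho|B_{1/r}| .$$
So $\E[Y'-Y]\ge cr^{-d}\E Y$, while $\operatorname{Var}(Y'-Y)\le2\E[Y'-Y]+4\E Y$. Chebyshev's inequality gives $\P(Y'=Y)\le Cr^{2d}/\E Y$. Finally, $\E Y\ge c(n/r)^dp_0$, and $Y'>Y$ implies $R_{n,1}\ge r-1/r$.
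\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $H(t)=-\log\P(\gamma(B_{\sqrt t})=0)=-\sum_\al\log\Gamma_\al$. By \eqref{Gam}, the derivative of $-\log\Gamma_\al$ is $\P(X_t=j)/\P(X_t\le j)$ with $j=|\al|+m-1$. This lies in $[1-j/t,1]$, and it is at most $2\P(X_t=j)$ for $j\ge2t$. Summing over $\al$ gives $ct^m\le H'(t)\le Ct^m$ for large $t$. In particular $t_{2n}-t_n\to0$. By \eqref{heis2} and $\Gamma_\al\ge e^{-t}$, we also have $\P(\gamma(B_{\sqrt t})\le k)\le e^{Ct^m-H(t)}$.

We apply Lemma \ref{lem:nn} to $\gamma$ with $r^2=t_n\pm A$ for a large constant $A$. As $H(t_n)=d\log n$, we obtain for large $n$
$$\P\big(|R_{n,k}(\gamma)^2-t_n|>A+2\big)\le e^{-t_n^m}.$$
For $\xi$ as in Theorem \ref{th:even}, take $r^2=t_n+\eps\log t_n$. That theorem gives
$$n^d\,\P(\xi(B_r)=0)\ge\exp\big((c-C\eps)\,t_n^m\log t_n\big).$$
For small $\eps$, Lemma \ref{lem:nn} then yields $\P(R_{n,1}(\xi)^2<t_n+\eps\log t_n-2)\le e^{-t_n^m}$. By \eqref{heis}, these bounds are summable along $n=2^i$, and $\log t_n$ is of order $\log\log n$. The Borel--Cantelli lemma and monotonicity in $n$ prove (i).

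(ii), (iii) For these statements, including the examples from the proof of Theorem \ref{th:odd}(iii), $\sigma$ is degenerate. By Lemma \ref{lem:deg}, $\log\P(\xi(B_r)\le k)=\log\P(\xi(B_r)=0)+O(r^d)$. Let $a_-$ and $a_+$ be the lower and upper limits of $-r^{-d-1}\log\P(\xi(B_r)=0)$. Apply Lemma \ref{lem:nn} with $r^{d+1}=y\log n$. Its first bound decays like a power of $n$ if $ya_->d$, and its second bound does so if $ya_+<d$. Arguing along $n=2^i$ as before, we obtain almost surely
$$\frac d{a_+}\le\liminf_{n\to\infty}\frac{R_{n,1}^{d+1}}{\log n}\le\limsup_{n\to\infty}\frac{R_{n,k}^{d+1}}{\log n}\le\frac d{a_-},$$
with $d/0=\infty$. The assertions follow from Theorem \ref{th:odd} and from $a_\pm=\pi^2/2$ for the sine process.
\end{proof}

\end{document}
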